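# Selfish Channel Capture and the Value of Counting in Slotted Multiple Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers $n$ indistinguishable selfish users who share a collision channel for $T$ slots. The users know $n$ and $T$, transmit at no cost, and receive error-free feedback. Cooperating users can capture the channel while wasting fewer than two slots on average. The question here is how many slots must be wasted, on average, by an algorithm that is a Nash equilibrium against independent copies of itself. When the feedback is the number of transmitters, $n\ge3$, and $T\ge\log_2 n$, the answer is $\log_2 n$ up to an additive error of at most $\log_2\log_2 n+9$. An algorithm called Odd-Split gives the upper bound, and the converse covers all algorithms. When the receiver counts only up to $K\in\{2,\dots,n\}$ and $T\ge Cn^2$ for an absolute constant $C$, the answer is $\Theta(n/K+\log n)$. In that range, idle/success/collision feedback forces a loss linear in $n$.

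## I. Introduction

Neely [1] studies two problems for users who have no labels and run independent copies of one algorithm. The first is a repeated game between two players, each of whom wants as many successful transmissions as possible. The second asks how quickly $n$ cooperating users can produce a first success when the receiver reports the number of transmitters. At most $e$ slots are needed on average. If the first successful user then keeps the channel, the expected number of wasted slots is at most $e-1$ for every $n$.

This paper determines how much of that efficiency survives when the $n$ users are as selfish as the two players. Call an algorithm *self-enforcing* if no user can raise its own expected score by abandoning it. Two results are proved.

First, suppose the feedback is the exact number of transmitters, $n\ge3$, and the game lasts at least $\log_2 n$ slots. Then the least expected waste of a self-enforcing algorithm is $\log_2 n+O(\log\log n)$. The converse also rules out approximate remedies. If an algorithm wastes $O(1)$ slots and delivers at least one packet on average, then one user can multiply its expected score by $\Omega(n/\log n)$.

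Second, suppose the receiver can count only up to $K$. For games of length at least $Cn^2$, the least expected waste is $\Theta(n/K+\log n)$. The effect of limited feedback is raised as an open question in [1]. For cooperating users it can change only a constant, since the bound $e-1$ needs no counting. For selfish users in these long games, logarithmic waste is possible exactly when $K=\Omega(n/\log n)$.

Two obstacles shape the algorithms. A user randomizes only when both decisions are equally profitable, and this prevents the set of contenders from shrinking quickly. Also, transmissions carry no names, so a user who has lost can distort the count and then pose as a winner who does not exist.

### A. Symmetric equilibria of repeated games

The closest earlier work concerns infinitely repeated allocation games. Bhaskar [2] shows for two players that equalizing the payoffs of winner and loser supports efficient symmetry breaking. Section V-A uses this idea. Kuzmics, Palfrey, and Rogers [3] study symmetric equilibrium payoffs for patient players. Cigler and Faltings [4] treat many players and name the resulting inefficiency the *price of anonymity*. They show that letting the first winner keep the resource can make this price infinite, and they reduce it using payments and a coordination signal. Neither tool is available here. To my knowledge, these works do not determine how the loss of the best equilibrium grows with $n$.

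### B. Strategic contention and leader election

In the contention games of [5][6], each user has one packet and minimizes its delay. Cooperative symmetry breaking over noisy channels is treated in [7].

Leader election by rational agents in message-passing networks is studied in [8]. A logarithmic round bound for a restricted class of cryptographic elections that resist coalitions appears in [9]. Odd-Split resembles Feige's lightest-bin election [10], but that election assumes the sender of each message is known. Cheating by duplicating oneself is studied in [11] for networks whose size is uncertain. Section V-D shows that duplication can work on a collision channel even when $n$ is known exactly. That proof also adapts Molle's genie argument [12] and the idea from [1] of one device emulating several users.

### C. Assumptions

As in [1], transmissions are free and feedback has no errors. Equilibrium means exact Nash equilibrium against one deviating user. The lower bounds therefore also hold for stronger equilibrium notions. The algorithms are not claimed to be sequentially rational after every deviation, and they give the users equal scores only in expectation.

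### D. Outline

Section II defines the game. Section III develops Odd-Split and Section IV proves the converse. Section V treats limited feedback.

## II. $n$-player MAC game

Fix integers $n\ge2$, $T\ge1$, and $K\in\{2,\dots,n\}$, all known to the users. Throughout, write
$$\ell=\log_2 n.$$
On each slot $t\in\{1,\dots,T\}$, every user either transmits or is silent. Let $F[t]$ be the number of transmitters. At the end of the slot everyone observes
$$Y[t]=\min\{F[t],K\}.$$
The case $K=n$ is the count feedback of [1]. The case $K=2$ is idle/success/collision feedback.

If $F[t]=1$, the slot is a *success* and its transmitter scores a point. Otherwise the slot is *wasted*. Let $S_i$ be the score of user $i$ and let $D$ be the number of wasted slots, so $\sum_i S_i=T-D$. The numbering of the users is only for the analysis.

### A. Algorithms

An algorithm assigns a transmission probability to every history of a user's own decisions and the feedback. Equivalently, user $i$ draws a private seed $U_i$ and makes each decision as a function of $U_i$ and the past feedback. The seeds are i.i.d., and there is no shared randomness.

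Several algorithms below can raise an *alarm*. This is an event determined by the feedback, after which every user transmits on all remaining slots. A deviating user cannot score after an alarm.

### B. Figures of merit

When all users run the same algorithm, its *loss* is $L=\mathbb E[D]$. Each user then has expected score
$$\alpha=(T-L)/n,$$
which is the $n$-user form of the self-competition score in [1]. The algorithm is *self-enforcing* if no algorithm earns more than $\alpha$ in expectation against $n-1$ copies of it. Always transmitting is self-enforcing and has loss $T$. Define $L_K^*(n,T)$ as the infimum loss over all self-enforcing algorithms.

## III. Capture with full count feedback

**Theorem 1.** For all $n\ge3$ and $T\ge1$,
$$\min\{T-1,\ \ell-\log_2\ell-9\}\ \le\ L_n^*(n,T)\ \le\ \ell+\log_2\ell+9 .$$

This section proves the upper bound. The lower bound is proved in Section IV.

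### A. The Odd-Split algorithm

All users begin as *candidates*. The following phases run in order until time expires.

1. **Opening.** Every user transmits with probability $1/2$. This divides the users into a transmitting side and a silent side. The slot is *decisive* if the sides are nonempty, their sizes differ, and at least one size is odd. Repeat until a decisive slot occurs.

   The smallest side of odd size then remains as the candidate set. Call its size $k_0$. The other users are eliminated and take *index* 0. There are two special rules. If the decisive slot was a success, everyone transmits on the next slot. If the opening is still running on slot $T$, everyone transmits on that slot.

2. **Splitting.** While $k_{j-1}>1$, run round $j=1,2,\dots$, which takes one slot. Eliminated users transmit surely, and candidates transmit with probability $1/2$. Let $s_j$ be the observed number of silent users.
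   - If $s_j>k_{j-1}$, raise the alarm.
   - Otherwise, if $s_j$ is odd, the silent candidates remain and $k_j=s_j$.
   - Otherwise, the transmitting candidates remain and $k_j=k_{j-1}-s_j$.

   Users eliminated in round $j$ take index $j$. Each $k_j$ is odd. Let $R\ge0$ be the first $j$ with $k_j=1$.

3. **Audit.** This takes $\lceil\log_2(R+1)\rceil$ slots, numbered $h=0,1,\dots$. On slot $h$, an eliminated user is silent if the coefficient of $2^h$ in the binary expansion of its index is 1. All other users transmit. Let $z_h$ be the observed number of silent users. Raise the alarm unless
$$\sum_h 2^h z_h=\sum_{j=0}^{R-1}(k_j-1).\tag{1}$$

4. **Prize.** Any remaining candidate transmits on all later slots. Everyone else is silent.

If all users comply, exactly $k_j-1$ of them have an index larger than $j$. Both sides of (1) then equal the sum of the indices, so the audit passes.

At least two users have index 0, because a side of size one would be the smallest odd side. Since $n\ge3$, a success during the opening is always decisive and makes its transmitter the winner.

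To see why an audit is needed, suppose three candidates remain and all of them transmit. An eliminated user who stays silent causes all three to withdraw. Without the audit, it could then take the channel.

### B. Loss of Odd-Split

**Lemma 1.** The loss of Odd-Split is at most $\ell+\log_2\ell+9$.

*Proof.* It suffices to bound the expected length of the first three phases when there is no deadline. The extra slot after an opening success need not be counted, since that success was not wasted.

For odd $n$, an opening slot is decisive with probability at least $3/4$. For even $n$, both sides are odd with probability $1/2$. They can be odd and equal only if $n\ge6$, and this has probability at most $\binom{n}{n/2}2^{-n}\le5/16$. Hence the opening lasts at most $16/3$ slots on average.

A candidate survives a round exactly when an even number of the other candidates make the same decision. This has probability $1/2$. Setting $k_j=1$ for $j>R$ gives
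$$\mathbb E[k_j-1\mid k_{j-1}]\le (k_{j-1}-1)/2.$$
Thus $P[R>j]=P[k_j-1\ge2]\le n2^{-j-1}$. For $x\ge1$ we have
$$\sum_{j\ge0}\min\{1,x2^{-j}\}\le\log_2x+2,\tag{2}$$
and so $\mathbb E[R]\le\ell+1$. By Jensen's inequality, the audit has expected length at most $1+\log_2(\ell+2)\le\log_2\ell+2.2$. Adding the three bounds proves the lemma. $\square$

### C. Incentives under Odd-Split

Suppose users $2,\dots,n$ comply and user 1 behaves arbitrarily. User 1 is said to be eliminated when the rules, applied to its actual decisions, eliminate it.

**Lemma 2.** If user 1 is eliminated, its score is zero.

*Proof.* It did not score in the opening, since that would have made it the winner. A compliant user of index 0 transmits on every later slot before the prize phase. It remains to show that a prize phase always has a compliant candidate, who blocks user 1.

Suppose the splitting phase finishes. Let user 1 be eliminated in round $i$, where round 0 means the decisive slot. Let $a_j$ be the number of compliant candidates after round $j$. Then $a_j=k_j-1$ for $j<i$, while $a_i=k_i$. We claim
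$$a_j\ge k_j-1\qquad\text{for all } j\le R.\tag{3}$$
Use induction on $j>i$. The number of silent compliant candidates in round $j$ is $s_j$ or $s_j-1$. If the silent side remains, then $a_j\ge s_j-1=k_j-1$. Otherwise,
$$a_j\ge a_{j-1}-s_j\ge k_{j-1}-1-s_j=k_j-1.$$
This proves (3).

Now suppose $a_R=0$. Then $i<R$, because $a_i=k_i\ge1$. We have
$$\sum_h2^hz_h\ \overset{(a)}{\ge}\ \sum_{j=0}^{R-1}a_j\ \overset{(b)}{\ge}\ 1+\sum_{j=0}^{R-1}(k_j-1).$$
Here (a) holds because the middle expression is the sum of the indices of the compliant users, and user 1 can only add to the number of silent users. Inequality (b) uses (3) and $a_i=k_i$. Thus (1) fails and the alarm is raised. $\square$

*Proof (Theorem 1 achievability).* Define $G=0$ if user 1 is eliminated or no winner is determined in time. Otherwise let $G$ be the number of slots that remain after the audit. When $k_0=1$ and the decisive slot is $t$, take $G=T-t$.

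By Lemma 2 and the presence of the index-0 users, $S_1\le G$ under every deviation. Equality holds when user 1 complies. This includes an opening success, whose point is cancelled by the extra slot.

The value of $G$ depends only on the slot-by-slot evolution of two quantities: the number of candidates, and whether user 1 is among them. Consider any slot on which the candidates randomize and user 1 is a candidate. The other candidates use fresh fair bits. Reversing the decision of every candidate leaves the surviving set unchanged. Hence the conditional law of the next values of the two quantities is the same whether user 1 transmits or not.

It follows that $\mathbb E[G]$ is the same for all algorithms of user 1. Thus Odd-Split is self-enforcing, and Lemma 1 gives the upper bound. $\square$

## IV. Converse

**Theorem 2.** Fix $n\ge2$ and any $K$. Suppose an algorithm has loss $L\le T-1$. Let $\kappa\alpha$ be the largest expected score that one user can earn against $n-1$ copies of it. Then
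$$\kappa\ \ge\ 2^{-L-9}\,n/\ell .\tag{4}$$

A self-enforcing algorithm has $\kappa=1$, so (4) gives the lower bound of Theorem 1.

The deviation below guesses the winner's decisions and pays a factor of two for each wasted slot. The difficulty is that an algorithm may spread its randomization over arbitrarily many successful slots. The next lemmas show that those slots cost only a constant factor in total.

Define $\theta=16\ell/n$. Since $\kappa\ge1$, we may assume $\theta\le1$ and $L\le\ell$. All probabilities in this section refer to the run in which everyone complies. We use the inequality $1-z\ge4^{-z}$ for $z\in[0,1/2]$.

### A. Preliminary inequalities

For a binary word $x$ of length $t$, let $M(x)$ be the number of users whose first $t$ decisions are $x$. Let the *weight* $\pi(x)$ be the product of the probabilities that the algorithm assigns to these decisions under the realized feedback. This weight is determined by the first $t-1$ slots. The empty word has weight 1.

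**Lemma 3.** Let $A$ be the event that $M(x)\ge n\pi(x)/2$ for every word with $\pi(x)\ge\theta$. Then $P[A^c]\le n^{-2}$.

*Proof.* Define
$$\Phi_t=\sum_{|x|=t,\ \pi(x)\ge\theta}\pi(x)\left(1-\frac{\theta}{2\pi(x)}\right)^{M(x)}.$$
Let $x'$ extend a word $x$ of length $t$ by one decision, with $\pi(x')\ge\theta$. Given all decisions on the first $t$ slots, $M(x')$ is binomial with parameters $M(x)$ and $\pi(x')/\pi(x)$. Therefore $(1-\theta/(2\pi(x')))^{M(x')}$ has conditional mean $(1-\theta/(2\pi(x)))^{M(x)}$.

The weights of the two extensions of $x$ sum to $\pi(x)$. Hence $\Phi_t$ is a nonnegative supermartingale, and $\Phi_0\le e^{-8\ell}$. If $A$ fails, some term of some $\Phi_t$ is at least $\theta4^{-n\theta/4}=\theta2^{-8\ell}$. The maximal inequality gives
$$P[A^c]\le(2/e)^{8\ell}/\theta\le n^{-2},$$
where we used $(2/e)^8<1/8$ and $\theta\ge1/n$. $\square$

Let $\sigma_t$ be the conditional probability of a success on slot $t$, given all earlier decisions.

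**Lemma 4.** Let $B$ be the event that
$$\sum_{t:F[t]=1}\ln(1/\sigma_t)\le2(D+2\ell)\ln2 .$$
Then $P[B^c]\le n^{-2}$. Furthermore, if $M\ge8$ users each have conditional transmission probability $p$ on slot $t$, then
$$\sigma_t\le e^{-Mp/2}.\tag{5}$$

*Proof.* Form a product with a factor $\sigma_t^{-1/2}$ for each success and a factor $1/2$ for each wasted slot. Each factor has conditional mean $\sqrt{\sigma_t}+(1-\sigma_t)/2\le1$. By Markov's inequality, the product exceeds $n^2$ with probability at most $n^{-2}$. This is the first claim.

The decisions on a slot are conditionally independent. Conditioning also on the decisions of the other $n-M$ users gives
$$\sigma_t\le\max\{(1-p)^M,\ Mp(1-p)^{M-1}\}.$$
Inequality (5) follows from $Mp\le e^{Mp/e}$, $(1-p)^{M-1}\le e^{-7Mp/8}$, and $7/8-1/e>1/2$. $\square$

### B. The deviation

Let $\pi_t$ be the weight of the first $t$ decisions of user 1. Let $p_t$ be its prescribed transmission probability on slot $t$. Define
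$$y_t=p_t\pi_{t-1}/\theta .$$
User 1 can compute $y_t$ before slot $t$. The deviation is to transmit with probability $\min\{y_t,1/2\}$ as long as $\pi_{t-1}\ge\theta$, and to follow the algorithm afterwards.

Let $\rho$ be the first $t$ with $\pi_t<\theta$, or $T$ if there is none. Let $r_t$ be the probability that the deviation assigns to the decision user 1 actually makes on slot $t$. For a run that has positive probability under compliance, the deviation multiplies its probability by
$$\Lambda=\frac{1}{\pi_\rho}\prod_{t\le\rho}r_t .$$
Scores on all other runs are nonnegative, and so
$$\mathbb E[S_1\Lambda]\le\kappa\alpha.\tag{6}$$

**Lemma 5.** If $A$ and $B$ hold, $S_1>0$, and $D\le\ell$, then $\Lambda\ge2^{-D}n/(256\ell)$.

*Proof.* On $A$, a word of weight at least $\theta$ is shared by at least $8\ell\ge8$ users. When user 1 scores, nobody shares its word. Thus $\pi_\rho<\theta$, and user 1 does not score before slot $\rho$. There are three kinds of factors in $\Lambda$.

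- *Wasted slots $t<\rho$.* If user 1 is silent, then $r_t\ge1/2$. If it transmits, then $y_t=\pi_t/\theta\ge1$, so $r_t=1/2$. These slots contribute at least $2^{-D}$.

- *Successes $t<\rho$.* User 1 is silent, so $r_t\ge4^{-y_t}$. At least $n\pi_{t-1}/2\ge8$ users have transmission probability $p_t$, so (5) gives $\ln(1/\sigma_t)\ge4\ell y_t$. By $B$, the sum of $y_t$ over these slots is at most $6\ell\ln2/(4\ell)<3/2$. These slots contribute at least $1/8$.

- *Slot $\rho$.* If user 1 is silent, then $r_\rho\ge1/2$ and $\pi_\rho<\theta$. If it transmits, then $\pi_\rho=y_\rho\theta$ with $y_\rho<1$, and $r_\rho\ge y_\rho/2$. In both cases $r_\rho/\pi_\rho\ge1/(2\theta)=n/(32\ell)$.

Multiplying the three bounds proves the lemma. $\square$

*Proof (Theorem 2).* If $D>\ell$, then $2^{-D}n/\ell\le1$. Hence Lemma 5 shows that, whenever $S_1>0$,
$$2^{-D}n/\ell\le256\Lambda+1+n1_{(A\cap B)^c}.$$
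Multiply by $nS_1$ and take expectations. Since $D$, $A$, and $B$ are unchanged by permuting the users, we obtain
$$\begin{aligned}
\frac n\ell(T-L)2^{-L}&\overset{(a)}{\le}\frac n\ell\,\mathbb E[(T-D)2^{-D}]\\
&\overset{(b)}{\le}(256\kappa+1)(T-L)+2T/n\\
&\overset{(c)}{\le}(256\kappa+3)(T-L).
\end{aligned}$$
Here (a) holds because $(T-d)2^{-d}$ is convex on $[0,T]$. Inequality (b) uses (6) and Lemmas 3 and 4. Inequality (c) holds because $T-L\ge1$ implies $T/(T-L)\le1+L\le1+\ell\le n$. Since $256\kappa+3\le512\kappa$, this proves (4). $\square$

## V. Limited feedback

Odd-Split must count nearly all $n$ users at once. This section finds the cost of a receiver that saturates earlier.

**Theorem 3.** There are absolute constants $c,C>0$ such that, for all $2\le K\le n$,
$$\begin{aligned}
L_K^*(n,T)&\le C\,(n/K+\ell)&&\text{if } T\ge Cn^2,\\
L_K^*(n,T)&\ge c\min\{T,\ n/K+\ell\}&&\text{for all } T\ge1.
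\end{aligned}$$

Subsections A–C prove the upper bound and assume $T\ge Cn^2$ with $C$ sufficiently large. Subsection D proves the converse.

### A. Assigning labels

The algorithm first assigns $m\le n$ labels. In stage $j\in\{1,\dots,m\}$, each unlabeled user transmits with probability $1/k$ on every slot, where $k=n-j+1$. Labeled users are silent. The first success ends the stage, and its transmitter takes label $j$. If a stage runs for $H=\lfloor T/(2n)\rfloor$ slots without a success, the alarm is raised.

Let $\gamma_j$ be the probability that stages $j+1,\dots,m$ all finish once the earlier stages have finished, with $\gamma_m=1$. Each slot succeeds with probability at least $1/e$. For large $C$ this gives
$$1-\gamma_j\le n(1-1/e)^H\le1/T\le1/2.$$
Let $I$ indicate that all stages finish. In that case let $\tau\le T/2$ be the finishing time.

Fix $W\le T/4$ and define $u(t)=(T-t-W)/n$. A *continuation with overhead $W$* gives, for each $t\le T/2$, a plan for slots $t+1,\dots,T$. Behavior under the plan may depend on labels. Two properties are required:

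- **(P1)** If the labels belong to $m$ different users, the plan is a Nash equilibrium. Each unlabeled user expects $u(t)$ points, and label $j$ expects $u(t)-1/\gamma_j$ points.
- **(P2)** A deviating user who has taken two or more labels scores at most one point under the plan.

**Lemma 6.** Labeling followed by such a continuation is self-enforcing and has loss at most $W+em+1$.

*Proof.* Consider a labeling state in which nobody holds two labels. We show by backward induction that compliance is optimal, and that the expected future score is
$$\mathbb E[I\,u(\tau)\mid\text{state}]\ \ \text{for an unlabeled user},\qquad \mathbb E[I\,(u(\tau)-1/\gamma_j)\mid\text{state}]\ \ \text{for label } j.$$
This holds at the end of labeling by (P1). It also holds after an alarm.

Taking label $j$ earns one point now and costs $\gamma_j(1/\gamma_j)=1$ point later in expectation. So an unlabeled user is indifferent between its own success and a success by another unlabeled user.

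For a given user, let $v^+$ be its value if an unlabeled user succeeds on the current slot. Let $v^-$ be its value if the slot is wasted. A wasted slot can only delay the next stage or lead to an alarm. The payoffs above are positive when $I=1$ and decrease with $\tau$, and the lengths of later stages do not depend on when they start. Hence
$$v^+\ge v^-,\qquad v^+\ge\tfrac12\left(\tfrac{T}{4n}-2\right)\ge n+1 .$$

Let $s=(1-1/k)^{k-1}$, with $s=1$ when $k=1$. Compliance yields $sv^++(1-s)v^-$.

Suppose the user is unlabeled. If $k\ge2$, the slot succeeds with probability $s$ whether it transmits or not. If $k=1$, transmitting is optimal because $v^+\ge v^-$.

Suppose the user is labeled and transmits. With probability $(1-1/k)^k\le s$ it takes a second label. By (P2), it then earns at most $m+1\le v^+$ points from this slot onward. Otherwise the slot is wasted. This is no better than compliance, which completes the induction.

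Finally, $n\alpha=\mathbb E[I(T-\tau-W)]\ge T-1-em-W$. $\square$

The exact scores in (P1) are obtained by *thinning*. Suppose one user transmits on a set of slots regardless of the feedback. A second user can be told to transmit on each of those slots with a prescribed probability. This scales the first user's expected score by any desired factor in $[0,1]$. The second user cannot score on those slots, so it loses nothing by complying.

### B. Case $K\le18$

Take $m=n$ and $W=n$. Give each label $\lfloor(T-t)/n\rfloor\ge u(t)$ slots, and let everyone transmit on any leftover slots. The next label in cyclic order thins the score of label $j$ to $u(t)-1/\gamma_j$. A user without a label transmits on every slot.

A user can score only on its own slots, so (P1) holds. If a deviator took two labels, some compliant user has none and blocks every slot, so (P2) holds. By Lemma 6, the loss is at most $(e+1)n+1=O(n/K)$.

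### C. Case $K\ge19$

Take $m=4$ and let $b=K-3\ge16$. The continuation starts after slot $t$ and has five steps. Users are silent unless told otherwise.

1. **Roll call.** Labels 1–4 transmit. The alarm is raised if the feedback is less than 4.

During steps 2–4, labels 1 and 2 act as *guards* and transmit on every slot. The *reading* of a slot is its feedback minus 2. On a *coin slot*, labels 3 and 4 each transmit with probability $1/2$, and the coin is the parity of the feedback.

2. **Census.** The users keep a public record $k$ of the number of unregistered users, initially $n-4$. On slot $s$, each unregistered user transmits with probability $p(k,s)$. If the reading $x$ is *accepted*, these transmitters register as a group of recorded size $x$, and $k$ decreases by $x$. The probabilities and the acceptance rule are defined below.

   The census ends when $k=0$. Each labeled user counts as a group of size one. A user who is still unregistered when the census ends transmits on all remaining slots.

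3. **Lottery.** Blocks of $\lceil\ell\rceil$ coins are drawn until one encodes an integer in $\{0,\dots,n-1\}$. This integer selects a group with probability proportional to its recorded size. The members of that group become candidates.

4. **Election.** While at least two candidates remain, run a round of three slots. Each candidate transmits on exactly one of the first two, chosen uniformly. The alarm is raised unless the two readings sum to the number of candidates. The third slot is a coin slot. If both sides are nonempty, the coin selects the side that remains.

5. **Prize.** The winner transmits on all remaining slots. It is thinned by label 1, or by label 2 if label 1 is the winner.

*Census rule.* Imagine steps 3 and 4 running to completion even past slot $T$. The lottery uses at most two blocks on average, independently of its outcome. The election exceeds $r$ rounds only if two users make identical choices $r$ times, which has probability at most $n^22^{-r}$. By (2), the two steps have expected length at most $J=8\ell+8$, whichever group is selected.

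Define $w(0,s)=\max\{T-s-J,0\}$ and $w(k,T)=0$. Working backward in $s$, accept a reading $x$ on slot $s$ exactly when
$$1\le x\le\min\{b,k\}\quad\text{and}\quad w(k-x,s)\ge w(k,s).$$
Let $f(x)=w(k-x,s)$ if $x$ is accepted, and $f(x)=w(k,s)$ otherwise. For $k\ge1$ define
$$w(k,s-1)=\max_{p\in[0,1]}\mathbb E[f(\mathrm{Bin}(k,p))],\tag{7}$$
and let $p(k,s)$ be a maximizer.

To bound $w$, compare with a rule that accepts every reading in $\{1,\dots,b\}$, uses $p=1$ if $k\le b$, and uses $p=b/(2k)$ otherwise. In the latter case, Chebyshev's inequality puts the reading in $[b/4,3b/4]$ with probability at least $1-8/b\ge1/2$. That census takes at most $8n/b+1$ slots on average. Backward induction shows that (7) does at least as well. Therefore, with $W=J+8n/b+2$,
$$\bar w:=w(n-4,t+1)\ge T-t-W=nu(t).$$
Note that $W\le T/4$ for large $C$.

*Thinning rule.* Let $\lambda=nu(t)/\bar w$ for unlabeled users, and let $\lambda=n(u(t)-1/\gamma_j)/\bar w$ for label $j$. These values lie in $(0,1]$. If the census ends on slot $s$, the expected number of prize slots given the selected group is at least $w(0,s)$. Choose the thinning probability so that the expected prize given that group is exactly $\lambda w(0,s)$.

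By symmetry within groups, each user then expects $\lambda w(0,s)/n$ at the end of the census. It expects $\lambda w(k,s)/n$ during the census and $\lambda\bar w/n$ at the start. These are the scores required in (P1).

**Lemma 7.** This continuation satisfies (P1) and (P2).

*Proof.* If a deviator holds two or more labels, at most three users transmit in the roll call. The alarm follows, which proves (P2).

Now assume the labels belong to four different users. A deviation in the roll call either has no effect or raises the alarm. A compliant guard transmits on every slot before step 5, so the deviator cannot score on those slots. On a coin slot at most five users transmit, and at least one uses a fresh fair bit. Hence the deviator cannot bias a coin. In step 5 only the winner can score, and it should transmit.

In step 4, at most $2+b+1=K$ users transmit on any slot, so readings are exact. A deviating guard can only lower the two readings, and any other noncandidate can only raise them. Either change raises the alarm. So does a candidate who transmits on both slots or on neither. The two permitted choices of a candidate are equally good by symmetry.

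For the census, use backward induction and omit the positive factor $\lambda/n$. An unregistered user obtains $\mathbb E[f(X+1)]$ by transmitting and $\mathbb E[f(X)]$ by staying silent, where $X\sim\mathrm{Bin}(k-1,p)$. The derivative of the objective in (7) is
$$k\,\big(\mathbb E[f(X+1)]-\mathbb E[f(X)]\big).$$
It is zero at an interior maximizer, nonnegative if the maximizer is 1, and nonpositive if the maximizer is 0. So the prescribed decision is a best response. This is the standard argument for symmetric teams [13].

Any other deviator shifts the count by one. If the shifted reading is rejected, it obtains $w(k,s)$, which is at most $f(x)$ for every $x$. Suppose the shifted reading is accepted.

- A deviator who is not a guard can only raise readings. From then on, the record is below the true number of unregistered users. If the census ends, a compliant unregistered user blocks every remaining slot.
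- A deviating guard can only lower readings. From then on, the record is above the true number, and the census never ends.

In both cases the deviator scores nothing. This proves (P1). $\square$

Lemmas 6 and 7 give loss at most $W+4e+1=O(n/K+\ell)$. Together with Subsection B, this proves the upper bound of Theorem 3.

### D. Converse using a virtual user

Call a user *pivotal* if it transmits on some slot with $F[t]\le K$. Every user who scores is pivotal. Let $N$ be the number of pivotal users.

**Lemma 8.** Every algorithm satisfies $\mathbb E[N]\le(K+1)L+1$.

*Proof.* Give each user an independent uniform priority for every slot. Its *type* consists of its seed and its priorities. After slot $t$, reveal to an observer the identities and types of the $\min\{F[t],K\}$ transmitters with the smallest priorities for that slot. This determines the feedback, and every pivotal user is revealed.

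Given the observer's information, the types of the unrevealed users are i.i.d. Indeed, that information imposes the same condition on each of them separately. On each past slot, either the user was silent, or $K$ transmitters were revealed and all had smaller priority than it did.

Call a success *fresh* if its transmitter was unrevealed. Suppose at least two users are unrevealed before a slot. If a revealed user will transmit, a fresh success is impossible. Otherwise $F[t]$ is conditionally binomial with at least two trials, and so it equals 1 with probability at most $1/2$. In either case, a fresh success is no more likely than a wasted slot.

At most one fresh success occurs with only one user unrevealed. The expected number of fresh successes is therefore at most $L+1$. Each wasted slot reveals at most $K$ users, which proves the lemma. $\square$

*Proof (Theorem 3 converse).* The first slot succeeds with probability at most $1/2$, so $L\ge1/2$. Combined with Theorem 2, this shows that every self-enforcing algorithm has $L\ge c'\min\{T,\ell\}$ for an absolute constant $c'>0$. It remains to show
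$$L\ge\tfrac1{1000}\min\{T,\ n/K\}.\tag{8}$$

Suppose (8) fails. Then $n>1000$, and Lemma 8 gives $\mathbb E[N]\le3n/1000$. By Markov's inequality, the event
$$E=\{N\le n/20,\ D\le T/20\}$$
has probability at least $0.92$.

Add a *virtual user* $n+1$ with an independent seed. Run the unchanged algorithm with all $n+1$ users, and use primes for quantities in this run. Let $E'=\{N'\le n/20,\ D'\le T/20\}$.

Call a user *early* if it is pivotal in the virtual run and at most $n/20+1$ users have been pivotal through its first pivotal slot. At most $n/20+1$ users are early. By symmetry, user $n+1$ is early with probability at most $0.06$.

The two runs have the same feedback before the first slot on which user $n+1$ is pivotal. Through that slot, users $1,\dots,n$ make the same decisions in both runs. Any of them that has been pivotal in the virtual run has also been pivotal in the original run.

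Hence, on $E$, user $n+1$ is either early or never pivotal. In the second case $E'$ holds. Thus
$$P[E']\ge0.86 .$$

Now let user 1 deviate in the actual $n$-user game. It runs two copies of the algorithm, with seeds $U_1$ and $U_{n+1}$, and transmits whenever either copy does.

Suppose users 1 and $n+1$ are not both pivotal in the virtual run. Whenever both transmit, the virtual count is then at least $K+1$. Merging their transmissions does not change the feedback. By induction on the slots, the deviator scores $S_1'+S_{n+1}'$.

Let $Q_j$ indicate that user $j$ is not pivotal in the virtual run. The deviator's expected score is at least
$$\begin{aligned}
\mathbb E[S_1'Q_{n+1}+S_{n+1}'Q_1]
&\overset{(a)}{=}\frac{2\,\mathbb E[(T-D')(n+1-N')]}{n(n+1)}\\
&\overset{(b)}{\ge}2(0.86)(0.95)^2\,\frac Tn\ >\ \frac Tn\ \ge\ \alpha.
\end{aligned}$$
Here (a) uses symmetry and the fact that $S_j'Q_j=0$ for every $j$. Inequality (b) restricts the expectation to $E'$. So the algorithm is not self-enforcing, and this contradiction proves (8). $\square$

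## VI. Conclusion

The constant loss of cooperative channel capture cannot be retained by selfish users. With exact counts, $n\ge3$, and $T\ge\log_2n$, the least loss of a self-enforcing algorithm is within $\log_2\log_2n+9$ slots of $\log_2n$. With counts truncated at $K$ and $T\ge Cn^2$, it is $\Theta(n/K+\log n)$.

Two questions remain open. The first is whether the $\log_2\log_2n$ slots spent on the audit are necessary. The second is whether the upper bound of Theorem 3 holds for games much shorter than $n^2$ slots.
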